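# Detecting Random Coefficients with Many Products and Almost as Many Demographics as Consumers

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum likelihood estimates of random-coefficient variances have been found to fall to zero when a logit demand model contains many consumer demographics. I study when these variances can be learned from $n$ consumers, one choice each, and an arbitrary fixed matrix of $d<n$ demographics. Product intercepts are known, mean tastes are bounded, and the random coefficients are sub-Gaussian and fixed in number. I give a checkable richness condition on choice sets, which polylogarithmically many products drawn from a suitably smooth density satisfy with high probability. Under this condition a least squares estimator attains the rate $(n-d)^{-1/2}$ without sparsity. The rate is minimax for every demographic matrix with $n-d\ge(\log n)^2$. The $t$-statistic is asymptotically normal as $n-d\to\infty$, including at zero variance. Richness cannot be dropped: with a fixed choice set and $d$ any fixed fraction of $n$, small positive variances are undetectable for some matrices. For an explicit family of choice sets, order $\log n/\log\log n$ levels per characteristic are necessary and sufficient for the rate to hold for all matrices.

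**Keywords:** high dimensions, random coefficients, boundary inference, incidental parameters, demand estimation

## 1 Introduction

The random-coefficient logit (RC-Logit) model is the standard way to obtain flexible substitution patterns in demand analysis (Berry et al., 1995; McFadden and Train, 2000). Consumer $i$ receives utility

$$U_{ij}=\delta_j+q_j'b_i+\varepsilon_{ij},\qquad \mathbb E[b_i]=\Pi'L_i,\qquad \operatorname{Var}(b_i)=\Sigma \tag{1.1}$$

from product $j$. Here $q_j\in\mathbb R^p$ lists product characteristics, $L_i\in\mathbb R^d$ lists demographics, and the $\varepsilon_{ij}$ are independent Type I extreme value errors. The matrix $\Sigma$ measures the taste variation that demographics leave unexplained.

Li (n.d.) documents in simulations and scanner data that the maximum likelihood estimate of $\Sigma$ drops to zero as $d$ grows, and develops a remedy for sparse $\Pi$. That finding raises a more basic question. Do many demographics destroy the information about $\Sigma$, or does the likelihood merely fail to use it?

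A limiting case suggests the answer. Let $p=1$, let tastes be normal, and suppose there is a continuum of products whose characteristic is standard normal. The chosen characteristic is then distributed as $N(\Pi'L_i,1+\Sigma)$. If RSS is the residual sum of squares from regressing it on $L_i$, the maximum likelihood estimate is $\max\{0,\mathrm{RSS}/n-1\}$. This collapses once $d/n$ passes $\Sigma/(1+\Sigma)$, although $\mathrm{RSS}/(n-d)-1$ is unbiased for every $d<n$. With finitely many products the model is nonlinear, and a degrees-of-freedom correction no longer applies directly.

In this paper, I show that a slowly growing number of products restores the linear structure. Throughout, $p$ is fixed, mean tastes are bounded and taste shocks are sub-Gaussian. The intercepts $\delta_j$ are known, except in Section 3.3.

The first contribution is the optimal rate. For choice sets that are *regular* in the sense of Definition 1, a single choice yields estimates of the consumer's own $b_i$ and $b_ib_i'$ with bounded variance and negligible bias. Least squares then estimates $\Sigma$ at the rate $(n-d)^{-1/2}$ (Theorem 1). The demographics need no sparsity, distributional assumption or leverage bound. A matching lower bound holds for each demographic matrix with $n-d\ge(\log n)^2$ (Theorem 2). Thus the demographics affect the rate only through the degrees of freedom they use.

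The second contribution is inference. For regular choice sets, a feasible $t$-statistic for each variance is asymptotically standard normal whenever $n-d\to\infty$, whether the variance is zero, small or large (Theorem 3).

The third contribution is a converse (Theorem 4). With a fixed choice set and $d$ any fixed fraction of $n$, there are demographic matrices for which no test can detect small positive variances. For an explicit family of choice sets, the threshold lies at order $\log n/\log\log n$ levels per characteristic. Above it, the rate $(n-d)^{-1/2}$ holds for all matrices. Below it, a variance of order $1/\log n$ can be hidden even though $n-d\ge n^{0.99}$.

**Related literature** High-dimensional RC-Logit models have been studied through penalization and sparsity by Horowitz and Nesheim (2021), Li (n.d.) and, for market-level data, Jin (2026). Without sparsity, Lin et al. (2024) obtain root-$n$ inference for general $Z$-estimators up to about $d=n^{2/3}$. Chang and Kuchibhotla (2026) reach $d\log^2n=o(n)$ for precision matrices and linear projection parameters. Results for generalized linear models with $d$ proportional to $n$ use Gaussian or similarly structured random covariates (Sur and Candès, 2019; Chen et al., 2024). General fixed designs of proportional dimension are understood in linear models (Cattaneo et al., 2018; Kline et al., 2020), and my quadratic form adapts the leave-out construction of the latter paper. I know of no earlier result that gives the optimal rate for $\Sigma$ in an RC-Logit model with arbitrary demographics of this dimension.

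Several ingredients come from elsewhere. The identity behind Definition 1 is a finite version of integration by parts in exponential families (Hudson, 1978; Stein, 1981), applied to the continuous logit model of Ben-Akiva et al. (1985). Solving it over a class of test functions resembles the score estimator of Cox (1985). Near-unbiased estimation through polynomial approximation appears in Cai and Low (2011). Moments that are exactly or nearly free of nuisance parameters are studied by Bonhomme (2012), Dhaene and Weidner (2023) and Bonhomme et al. (2026).

Within discrete choice, Berry et al. (2004) use covariances between chosen characteristics and demographics as moments. Lewbel (2000) linearizes choice models using a regressor with large support. Fox et al. (2012) and Allen and Rehbeck (2020) identify taste moments by varying characteristics across choice sets. I use only variation within a choice set. Finally, like Ketz (2018), I avoid the nonstandard boundary limits of Andrews (1999) by leaving the estimator unconstrained.

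**Structure of the paper** Section 2 presents the model and regular choice sets. Section 3 derives the optimal rate, Section 4 treats inference, and Section 5 gives the converse. Section 6 concludes. Proofs are in the Appendix.

**Notations** $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_1$ is the $l_1$-norm. The matrix $L$ has rows $L_i'$, and

$$M:=I-L(L'L)^{-1}L',\qquad m:=n-d.$$

I often use $\sum_kM_{ik}^2=M_{ii}\le1$ and $\sum_iM_{ii}=m$. Unless stated otherwise, positive constants $c,C$ depend only on $p$ and the bound $B$ below, and may change from line to line.

## 2 High-Dimensional RC-Logit Model

### 2.1 Setting

A *menu* is a finite list of products $j=1,\dots,J$ with characteristics $q_j\in[-1,1]^p$ and known weights $\mu_j:=e^{\delta_j}/\sum_ke^{\delta_k}$. A consumer with tastes $b$ chooses $j$ with probability

$$s_j(b)=\frac{\mu_je^{q_j'b}}{W(b)},\qquad W(b):=\sum_k\mu_ke^{q_k'b}.$$

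Note that

$$e^{-2\|b\|_1}\mu_j\le s_j(b)\le e^{2\|b\|_1}\mu_j. \tag{2.1}$$

The researcher observes each consumer's demographics $L_i$, menu $\mathcal M_i$ and choice $Y_i$.

**Assumption 1** (Tastes). *The matrix $L$ is nonrandom with rank $d<n$. The triples $(b_i,\mathcal M_i,Y_i)$ are independent across $i$, and $\Pr(Y_i=j\mid b_i,\mathcal M_i)=s_j(b_i)$. For every $i$,*

$$\mathbb E[b_i]=\Pi'L_i,\quad \operatorname{Var}(b_i)=\Sigma,\quad \|\Pi'L_i\|\le B,\quad \mathbb E\exp\left(\|b_i-\Pi'L_i\|^2/B^2\right)\le2 .$$

Tastes need not be normal. Since $\Sigma$ may be singular, characteristics with unknown common coefficients can be included in $q_j$. The menu may depend on $b_i$, so consumers may sort into stores on unobserved tastes. Unknown consumer-specific intercepts for product segments are also allowed, by taking $\mathcal M_i$ to be the chosen segment.

All lower bounds are proved in the *normal submodel*, in which menus are nonrandom and $b_i\sim N(\Pi'L_i,\Sigma)$. There the exponential moment bound holds if $\operatorname{tr}\Sigma\le B^2/4$.

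### 2.2 Measuring Tastes from One Choice

**Definition 1** (Regular Menu). *Let $K\ge2$ be an integer and $A\ge1$. A menu is $(K,A)$-regular if there are vectors $a_j\in\mathbb R^p$ and symmetric matrices $H_j\in\mathbb R^{p\times p}$ such that*

$$\sum_j\mu_ja_jP(q_j)=\sum_j\mu_j\nabla P(q_j),\qquad \sum_j\mu_jH_jP(q_j)=\sum_j\mu_j\nabla^2P(q_j) \tag{2.2}$$

*for all polynomials $P$ of degree at most $K$, and $\sum_j\mu_j(\|a_j\|^4+\|H_j\|^4)\le A^4$.*

Eq. (2.2) is a finite linear system that involves only the menu. Minimizing the fourth-moment sum subject to it is a convex program. Its solution supplies $(a_j,H_j)$ and the smallest valid $A$.

**Assumption 2** (Rich Choice Sets). *With probability one, every menu $\mathcal M_i$ is $(K,A)$-regular.*

**Lemma 1** (Near Unbiasedness). *For a $(K,A)$-regular menu, any $b\in\mathbb R^p$ and $z:=\|b\|_1$,*

$$\Big\|\sum_js_j(b)a_j-b\Big\|+\Big\|\sum_js_j(b)H_j-bb'\Big\|\le\frac{4Ae^{2z}z^{K+1}}{(K-1)!}.$$

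*Under Assumption 1, the expectation of the right-hand side at $b=b_i$ is at most $A\epsilon_K$, where $\epsilon_K:=(C_0/K)^{K/2}$ and $C_0$ depends only on $p$ and $B$.*

To see why, suppose Eq. (2.2) held for $P(q)=e^{q'b}$. Its right-hand sides would be $bW(b)$ and $bb'W(b)$, and the unknown logit denominator would cancel. Polynomials approximate the exponential so well that a small $K$ is enough. In particular, for large $n$,

$$K\ge K_n:=\lceil9\log n/\log\log n\rceil\quad\Longrightarrow\quad\epsilon_K\le n^{-4}. \tag{2.3}$$

### 2.3 Examples of Regular Menus

**Lemma 2** (Regular Menus).

*(a) Let $r\ge9$. The Chebyshev menu consists of the $r^p$ products whose coordinates $q_{jl}$ lie in $\{\cos((2k-1)\pi/(2r)):k=1,\dots,r\}$, with $\mu_j\propto\prod_l(1-q_{jl}^2)^8$. It is $(2r-16,A)$-regular, where $A$ depends only on $p$.*

*(b) Partition $[-1,1]^p$ into cubes of side $1/(2pK^2)$. A menu that gives weight at least $\lambda$ to each cube is $(K,CK^4/\lambda)$-regular.*

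*(c) Let $f\in C^2(\mathbb R^p)$ be a density that vanishes outside $[-1,1]^p$. Suppose that inside the cube it is bounded below by a positive multiple of a power of the distance to the boundary, and that $\int(\|\nabla f\|^4+\|\nabla^2f\|^4)f^{-3}<\infty$. There are $A$ and $C$, depending only on $f$, such that a menu of $J\ge K^C$ equally weighted independent draws from $f$ is $(K,A)$-regular with probability at least $1-\exp(-J^{1/3})$.*

By part (a), $5\log n/\log\log n$ levels per characteristic give $K\ge K_n$ with bounded $A$ for large $n$. Part (c) applies, for example, to $f\propto\prod_l(1-q_l^2)^8$. It shows that $(\log n)^C$ randomly located products suffice, even if all $n$ consumers face different menus. When such menus are drawn independently of tastes, the results below apply conditionally on them.

Part (b) needs no smoothness and permits an outside option with a large known weight. When $K=K_n$ and $\lambda$ is at least a negative power of $\log n$, it costs a polylogarithmic factor in the rate.

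## 3 Estimation at the Optimal Rate

### 3.1 Estimator

Let $\hat b_i:=a_{Y_i}$ and $\hat H_i:=H_{Y_i}$, computed from consumer $i$'s menu. Define

$$\hat\Pi:=(L'L)^{-1}\sum_iL_i\hat b_i',\qquad \hat\Sigma:=\frac1m\Big(\sum_iM_{ii}\hat H_i+\sum_{i\ne k}M_{ik}\hat b_i\hat b_k'\Big). \tag{3.1}$$

Thus $\hat\Sigma$ is the residual covariance matrix from regressing $\hat b_i$ on $L_i$, with each own product $\hat b_i\hat b_i'$ replaced by $\hat H_i$. It requires no numerical integration or non-convex optimization.

**Theorem 1** (Error Bounds). *Under Assumptions 1 and 2,*

$$\left(\mathbb E\|\hat\Sigma-\Sigma\|^2\right)^{1/2}\le CA^2\left(\frac1{\sqrt{n-d}}+\epsilon_K+\frac{n\epsilon_K^2}{n-d}\right). \tag{3.2}$$

*Moreover, $\mathbb E\|(\hat\Pi-\Pi)'\ell\|^2\le CA^2(1+n\epsilon_K^2)\,\ell'(L'L)^{-1}\ell$ for every $\ell\in\mathbb R^d$.*

The constant does not depend on $L$ or on the number of products. If $A$ is bounded and $d/n$ stays below a constant less than one, any $K\to\infty$ gives consistency, and $K\ge K_n$ gives the root-$n$ rate.

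### 3.2 Lower Bound

Write $\mathbb E_{\Pi,\Sigma}$ for expectation in the normal submodel. Suprema and infima over $\Pi$ are subject to $\max_i\|\Pi'L_i\|\le B$. A test $\varphi$ is a function of the data with values in $[0,1]$.

**Theorem 2** (Lower Bound for Every Design). *Fix any $L$ of rank $d<n$, any menus, any $\Sigma_0\succeq0$, a unit vector $u$ and $\rho>0$. Every test satisfies*

$$\sup_\Pi\mathbb E_{\Pi,\Sigma_0}[\varphi]+\mathbb E_{0,\Sigma_0+\rho uu'}[1-\varphi]\ \ge\ 1-\frac{p\rho\sqrt{n-d}}2-2n\,e^{-B^2/(2\rho)}.$$

Take $\Sigma_0=0$ and $\rho=c\min\{m^{-1/2},1/\log n\}$ with $c$ small. The right-hand side then exceeds $1/2$. Hence any estimator of $u'\Sigma u$ errs by at least $\rho/2$, with probability at least $1/4$, at some parameter value. Together with Theorem 1 and Eq. (2.3), this proves the main result.

**Corollary 1** (Minimax Rate). *Fix $A$, and let the menus be nonrandom and $(K_n,A)$-regular. For all large $n$ and every $L$ with $n-d\ge(\log n)^2$,*

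$$\frac c{\sqrt{n-d}}\le\inf_{\tilde\Sigma}\ \sup\ \left(\mathbb E\|\tilde\Sigma-\Sigma\|^2\right)^{1/2}\le\frac{CA^2}{\sqrt{n-d}}.$$

*The infimum is over all estimators. The supremum may be taken over all taste distributions satisfying Assumption 1, or over the normal ones only.*

### 3.3 Unobserved Product Quality

The estimator tolerates exogenous unobserved quality without inverting market shares.

**Corollary 2** (Unobserved Quality). *Let Assumptions 1 and 2 hold with nonrandom menus, except that the true intercepts are $\delta_j+\xi_j$. Suppose the unobserved $\xi_j\in[-B,B]$ are i.i.d. across products and independent of tastes, and consumers are independent given $\xi$. Let $\bar\mu$ be the largest weight in any menu. Then $\mathbb E\|\hat\Sigma-\Sigma\|$ obeys the bound in Eq. (3.2) with $\epsilon_K+\sqrt{\bar\mu}$ in place of $\epsilon_K$.*

With $J$ equally weighted products, bounded $A$, $K\ge K_n$ and $d/n$ bounded away from one, the error is $O(n^{-1/2}+J^{-1/2})$. Quality that is correlated with price is not covered.

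## 4 Inference on the Boundary

Fix a unit vector $u$, and let $v:=u'\Sigma u$ and $\hat v:=u'\hat\Sigma u$. Put $x_i:=u'\hat b_i$ and $y_i:=u'\hat H_iu$. For a scalar $w$, define

$$\tilde V_i(w):=x_i^2-y_i+w,\qquad R_i:=-\sum_{k\ne i}M_{ik}x_k,\qquad S_i(w):=R_i^2-\sum_{k\ne i}M_{ik}^2\tilde V_k(w),$$

$$\Omega(w):=\sum_i\Big[M_{ii}^2(y_i^2-w^2)-4M_{ii}x_iy_iR_i+(4x_i^2-y_i+3w)S_i(w)\Big]+2\sum_{i\ne k}M_{ik}^2\tilde V_i(w)\tilde V_k(w).$$

The quantity $\tilde V_i(v)$ estimates $\operatorname{Var}(x_i)$ from consumer $i$'s own choice. Nothing is divided by $M_{ii}$, which is why no bound on leverage is needed.

**Theorem 3** (Limiting Distribution). *Consider any sequence of models satisfying Assumptions 1 and 2 with fixed $p,A,B$, with $K\ge K_n$ and $n-d\to\infty$.*

*(a) With probability tending to one, $\Omega(\hat v)/m$ lies between two positive constants, and*

$$\frac{m(\hat v-v)}{\sqrt{\Omega(\hat v)}}\to_dN(0,1).$$

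*(b) Let $\ell\ne0$ and $h:=L(L'L)^{-1}\ell$. If $\max_ih_i^2/\|h\|^2\to0$, then*

$$\frac{\ell'(\hat\Pi-\Pi)u}{\big(\sum_ih_i^2\tilde V_i(\hat v)\big)^{1/2}}\to_dN(0,1).$$

Since the sequence is arbitrary, the interval $\hat v\pm z_{1-\alpha/2}\sqrt{\Omega(\hat v)}/m$, intersected with $[0,\infty)$, has uniformly correct asymptotic coverage, including at $v=0$. The one-sided test of $v=0$ has power tending to one when $v\sqrt{n-d}\to\infty$. By Theorem 2, this order is optimal when $n-d\ge(\log n)^2$.

## 5 Undetectable Random Coefficients

I now consider a characteristic that takes few values. Work in the normal submodel with a random coefficient on the first characteristic only, and write $\mathbb E_{\Pi,v}$ when its variance is $v$. The *levels* of a menu are the distinct values of that characteristic. The weight of a level is the total weight of its products.

**Theorem 4** (Few Levels).

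*(a) Suppose all consumers face one fixed menu, and let $\kappa\in(0,1)$. There is $v_0>0$, depending only on the menu, $\kappa$ and $B$, with the following property. Whenever $\kappa n\le d<n$, there is an $L$ of rank $d$ such that, for all $v\in(0,v_0]$ and all tests,*

$$\inf_\Pi\mathbb E_{\Pi,v}[\varphi]\le\sup_\Pi\mathbb E_{\Pi,0}[\varphi].$$

*(b) Fix $\tau>0$ and $\vartheta\in(0,1)$. There is $c>0$, depending only on $\tau,\vartheta,B$, such that the following holds for large $n$. Let each consumer's menu have at most $c\log n/\log\log n$ levels. Suppose its highest level has weight at least $(\log n)^{-\tau}$ and exceeds all other levels by at least $(\log n)^{-\tau}$. Then there is an $L$ with $n-d\ge n^{1-\vartheta}$ such that, for $v=B^2/(32\log n)$ and all tests,*

$$\mathbb E_{0,v}[\varphi]\le\sup_\Pi\mathbb E_{\Pi,0}[\varphi]+C/n.$$

Both parts concern worst-case demographics. In part (a) they are group dummies interacted with one numerical variable. The result covers, for instance, a random coefficient on a binary attribute in a single market.

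The highest level of the Chebyshev menu has weight at least $cr^{-17}$ and is separated from the next by at least $cr^{-2}$. Theorems 1 and 4 therefore give two thresholds for this family:

- When $d/n\to\kappa\in(0,1)$, estimation that is consistent uniformly over designs and parameters is possible if and only if $r\to\infty$.
- The rate $(n-d)^{-1/2}$ holds for all designs if $r\ge5\log n/\log\log n$. It fails for some design if $r\le c\log n/\log\log n$.

## 6 Conclusion

With known product intercepts and regular menus, $d$ demographics affect the optimal rate for the variance of random coefficients as they would in a linear regression, through the $n-d$ remaining degrees of freedom. With coarse menus, they can hide that variance from every test. The results concern rates. I have not shown that the estimator has the smallest asymptotic variance, and $A$ may be large for a given menu. Endogenous product intercepts remain open.

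## References

Allen, R., and J. Rehbeck 2020. "Identification of Random Coefficient Latent Utility Models." arXiv:2003.00276.

Andrews, D. W. K. 1999. "Estimation When a Parameter Is on a Boundary." *Econometrica* 67.

Ben-Akiva, M., N. Litinas, and K. Tsunokawa 1985. "Continuous Spatial Choice: The Continuous Logit Model and Distributions of Trips and Urban Densities." *Transportation Research A* 19.

Berry, S., J. Levinsohn, and A. Pakes 1995. "Automobile Prices in Market Equilibrium." *Econometrica* 63.

Berry, S., J. Levinsohn, and A. Pakes 2004. "Differentiated Products Demand Systems from a Combination of Micro and Macro Data: The New Car Market." *Journal of Political Economy* 112.

Bonhomme, S. 2012. "Functional Differencing." *Econometrica* 80.

Bonhomme, S., K. Jochmans, and M. Weidner 2026. "Orthogonal Moments in Likelihood Models." arXiv:2609.31561.

Cai, T. T., and M. G. Low 2011. "Testing Composite Hypotheses, Hermite Polynomials and Optimal Estimation of a Nonsmooth Functional." *Annals of Statistics* 39.

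Cattaneo, M. D., M. Jansson, and W. K. Newey 2018. "Inference in Linear Regression Models with Many Covariates and Heteroscedasticity." *Journal of the American Statistical Association* 113.

Chamberlain, G. 2010. "Binary Response Models for Panel Data: Identification and Information." *Econometrica* 78.

Chang, W., and A. K. Kuchibhotla 2026. "Sharp Debiasing for Smooth Functional Estimation in Banach Spaces." arXiv:2604.01470.

Chen, X., L. Liu, and R. Mukherjee 2024. "Method-of-Moments Inference for GLMs and Doubly Robust Functionals under Proportional Asymptotics." arXiv:2408.06103.

Cox, D. D. 1985. "A Penalty Method for Nonparametric Estimation of the Logarithmic Derivative of a Density Function." *Annals of the Institute of Statistical Mathematics* 37.

Dhaene, G., and M. Weidner 2023. "Approximate Functional Differencing." *SERIEs* 14.

Fox, J. T., K. Kim, S. P. Ryan, and P. Bajari 2012. "The Random Coefficients Logit Model Is Identified." *Journal of Econometrics* 166.

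Hall, P., and C. C. Heyde 1980. *Martingale Limit Theory and Its Application*. Academic Press.

Horowitz, J. L., and L. Nesheim 2021. "Using Penalized Likelihood to Select Parameters in a Random Coefficients Multinomial Logit Model." *Journal of Econometrics* 222.

Hudson, H. M. 1978. "A Natural Identity for Exponential Families with Applications in Multiparameter Estimation." *Annals of Statistics* 6.

Jin, H. 2026. "Estimation of BLP Models with High-Dimensional Controls." arXiv:2605.01594.

Ketz, P. 2018. "Subvector Inference When the True Parameter Vector May Be Near or at the Boundary." *Journal of Econometrics* 207.

Kline, P., R. Saggio, and M. Sølvsten 2020. "Leave-Out Estimation of Variance Components." *Econometrica* 88.

Lewbel, A. 2000. "Semiparametric Qualitative Response Model Estimation with Unknown Heteroscedasticity or Instrumental Variables." *Journal of Econometrics* 97.

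Li, T. n.d. "Demand Estimation with High-Dimensional Consumer Demographics." Working paper, University of North Carolina at Chapel Hill.

Lin, L., F. Su, W. Mou, P. Ding, and M. J. Wainwright 2024. "When Is It Worthwhile to Jackknife? Breaking the Quadratic Barrier for Z-Estimators." arXiv:2411.02909.

McFadden, D., and K. Train 2000. "Mixed MNL Models for Discrete Response." *Journal of Applied Econometrics* 15.

Stein, C. M. 1981. "Estimation of the Mean of a Multivariate Normal Distribution." *Annals of Statistics* 9.

Sur, P., and E. J. Candès 2019. "A Modern Maximum-Likelihood Theory for High-Dimensional Logistic Regression." *Proceedings of the National Academy of Sciences* 116.

## A Proof of Main Results

### A.1 Proof of Lemma 1

Let $P(q):=\sum_{k\le K}(q'b)^k/k!$ and $E(q):=e^{q'b}-P(q)$. Since $|q'b|\le z$ on the cube, Taylor's theorem gives

$$|E|\le\frac{e^zz^{K+1}}{(K+1)!},\qquad\|\nabla E\|\le\frac{e^zz^{K+1}}{K!},\qquad\|\nabla^2E\|\le\frac{e^zz^{K+1}}{(K-1)!}.$$

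By Eq. (2.2),

$$W(b)\Big(\sum_js_j(b)a_j-b\Big)=\sum_j\mu_j\big(a_jE(q_j)-\nabla E(q_j)\big).$$

The same identity holds with $H_j$, $bb'$ and $\nabla^2E$. The first claim follows from $W(b)\ge e^{-z}$, $\sum_j\mu_j\|a_j\|\le A$ and $\sum_j\mu_j\|H_j\|\le A$.

For $z=\|b_i\|_1$, Assumption 1 gives $\mathbb Ee^{4z}\le C$ and $\mathbb Ez^{2K+2}\le(CK)^{K+1}$. The second claim follows from the Cauchy–Schwarz inequality and $K!\ge(K/e)^K$. □

### A.2 Proof of Lemma 2

**Part (a)** Start with $p=1$. Let $f(q):=(1-q^2)^{15/2}$ and

$$a(q):=-\frac{f'(q)}{f(q)}=\frac{15q}{1-q^2},\qquad H(q):=\frac{f''(q)}{f(q)}=\frac{210q^2-15}{(1-q^2)^2}.$$

The Gauss–Chebyshev formula states that $\sum_jQ(q_j)=(r/\pi)\int_{-1}^1Q(q)(1-q^2)^{-1/2}dq$ for polynomials $Q$ of degree at most $2r-1$. If $\deg P\le2r-16$, it applies to $(1-q^2)^8$ times each of $aP$, $P'$, $HP$ and $P''$. Integration by parts gives $\int faP=\int fP'$ and $\int fHP=\int fP''$, which proves Eq. (2.2).

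The normalizing sum is $\sum_j(1-q_j^2)^8=(r/\pi)\int f$, and $(1-q^2)^8(a^4+H^4)$ is bounded. Hence $A$ is bounded.

For general $p$, use the vector with entries $a(q_l)$, and the matrix with diagonal entries $H(q_l)$ and off-diagonal entries $a(q_l)a(q_{l'})$. For monomials, Eq. (2.2) factors into the one-dimensional identities. The fourth moments of the entries factor likewise.

**Part (b)** Let $\|P\|_\infty$ be the supremum on $[-1,1]^p$. Markov's polynomial inequality gives $\|\partial_lP\|_\infty\le K^2\|P\|_\infty$ for degree at most $K$. Hence $|P|\ge\|P\|_\infty/2$ on a small cube containing a maximizer of $|P|$, and

$$\|P\|_\infty^2\le\frac4\lambda\sum_j\mu_jP(q_j)^2. \tag{A.1}$$

For a multi-index with $|\alpha|\in\{1,2\}$, let $h$ be the polynomial of degree at most $K$ that represents $P\mapsto\sum_j\mu_j\partial^\alpha P(q_j)$ in the inner product of $L^2(\mu)$. Taking $P=h$ gives $\sum_j\mu_jh(q_j)^2\le K^4\|h\|_\infty$. By Eq. (A.1), $\|h\|_\infty\le4K^4/\lambda$. Use the values $h(q_j)$ as the corresponding entries of $a_j$ and $H_j$.

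**Part (c)** Constants here depend on $f$. Each small cube in part (b) has $f$-probability at least $K^{-C}$. By the argument for Eq. (A.1), an $L^2(f)$-orthonormal basis $\psi=(\psi_k)$ of the polynomials of degree at most $K$ is bounded by $K^C$, as are its first two derivatives. It has at most $K^C$ elements.

For $|\alpha|\in\{1,2\}$, let $h:=(-1)^{|\alpha|}\partial^\alpha f/f$. Then $\int h\psi_kf=\int(\partial^\alpha\psi_k)f$ and $\int h^4f\le C$. The truncation $\bar h:=h\,1\{|h|\le J^{1/20}\}$ satisfies $\int|h-\bar h|f\le CJ^{-3/20}$.

By Hoeffding's inequality, the sample average of a function bounded by $R$ is within $RJ^{-1/4}$ of its mean, except with probability $2e^{-\sqrt J/2}$. Apply this to all the functions $\psi_k\psi_l$, $\partial^\alpha\psi_k-\bar h\psi_k$ and $\bar h^4$. Define

$$\Gamma:=\frac1J\sum_j\psi(q_j)\psi(q_j)',\qquad g:=\frac1J\sum_j(\partial^\alpha\psi-\bar h\psi)(q_j).$$

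With probability at least $1-K^Ce^{-\sqrt J/2}$,

$$\|\Gamma-I\|\le K^CJ^{-1/4},\qquad\|g\|\le K^CJ^{-3/20},\qquad\frac1J\sum_j\bar h(q_j)^4\le C.$$

Let $J$ exceed a sufficiently large power of $K$. Then this probability is at least $1-\exp(-J^{1/3})$, the matrix $\Gamma$ is invertible, and $\|\psi'\Gamma^{-1}g\|_\infty\le1$. The values of $\bar h+\psi'\Gamma^{-1}g$ at the $q_j$ solve the $\alpha$-entry of Eq. (2.2) exactly and have bounded fourth moment. □

### A.3 Proof of Theorem 1

Use the notation of Section 4, and let

$$t_i:=u'\Pi'L_i,\qquad\beta_i:=\mathbb Ex_i-t_i,\qquad\gamma_i:=\mathbb Ey_i-t_i^2-v,\qquad e_i:=x_i-\mathbb Ex_i.$$

Lemma 1 gives $|\beta_i|+|\gamma_i|\le A\epsilon_K$. Eq. (2.1) gives $\mathbb Ex_i^4+\mathbb Ey_i^4\le CA^4$.

Since $Mt=0$, we have $r_i:=\sum_{k\ne i}M_{ik}\mathbb Ex_k=(M\beta)_i-M_{ii}(t_i+\beta_i)$. Expanding Eq. (3.1),

$$\begin{aligned}m(\hat v-v)={}&\Big[\sum_iM_{ii}(\gamma_i-2t_i\beta_i-\beta_i^2)+\beta'M\beta\Big]\\&+\sum_i\big[M_{ii}(y_i-\mathbb Ey_i)+2r_ie_i\big]+\sum_{i\ne k}M_{ik}e_ie_k.\end{aligned}\tag{A.2}$$

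The first term is nonrandom. The second is centered with variance at most $CA^2(m+\|\beta\|^2)$. The third is centered with variance at most $CA^4m$. Using $A\|\beta\|\le A^2+\|\beta\|^2$,

$$m\left(\mathbb E(\hat v-v)^2\right)^{1/2}\le C\Big[A^2\sqrt m+\sum_iM_{ii}(|\beta_i|+|\gamma_i|)+\|\beta\|^2\Big]. \tag{A.3}$$

Insert the bounds on $\beta_i$ and $\gamma_i$. Polarization over finitely many $u$ gives Eq. (3.2).

Finally, with $h=L(L'L)^{-1}\ell$, we have $\ell'(\hat\Pi-\Pi)u=h'(e+\beta)$ and $\|h\|^2=\ell'(L'L)^{-1}\ell$. The second moment of $h'(e+\beta)$ is at most $\|h\|^2(CA^2+\|\beta\|^2)$. □

### A.4 Proof of Corollary 2

Given $\xi$, Eq. (2.1) holds up to a factor $e^{2B}$. Hence Eq. (A.3) holds conditionally, with $\beta_i$ and $\gamma_i$ depending on $\xi$.

Let $w_j:=e^{\xi_j}/\mathbb Ee^{\xi_j}$. The conditional bias of $\hat b_i$ at tastes $b$ is

$$\frac{W(b)\big(\sum_js_j(b)a_j-b\big)+\sum_j\mu_j(w_j-1)(a_j-b)e^{q_j'b}}{\sum_j\mu_jw_je^{q_j'b}}.$$

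The denominator is at least $e^{-2B}W(b)$. Lemma 1 controls the first term of the numerator. The second is a sum of independent centered vectors, so its root mean square is at most $C\sqrt{\bar\mu}(A+z)e^z$, where $z=\|b\|_1$. The same holds for $\hat H_i$ with $A+z^2$ in place of $A+z$.

Integrating over $b_i$ by Minkowski's inequality gives $\mathbb E(\beta_i^2+\gamma_i^2)\le CA^2(\epsilon_K+\sqrt{\bar\mu})^2$. Now take the expectation of Eq. (A.3) over $\xi$. □

### A.5 Proof of Theorem 2

For $\theta\in[0,\rho]$, draw $\zeta\sim N(0,\rho(I-M)+\theta M)$ in $\mathbb R^n$. Set $b_i:=\zeta_iu+\nu_i$, where the $\nu_i\sim N(0,\Sigma_0)$ are independent of each other and of $\zeta$. Let $P_\theta(\mathbf j):=\mathbb E\prod_is_{j_i}(b_i)$ be the probability of the vector of choices $\mathbf j$.

The law $P_\rho$ is the model with $\Pi=0$ and covariance $\Sigma_0+\rho uu'$. At $\theta=0$, $\zeta$ lies in the column space of $L$, so $P_0$ is a mixture over $\Pi$ of models with covariance $\Sigma_0$. Since $\operatorname{Var}(\zeta_i)\le\rho$, the mixing distribution violates the bound on mean tastes with probability at most $2ne^{-B^2/(2\rho)}$.

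Given $b$, let $D_i$ be $u'q_{j_i}$ minus its conditional mean, and let $V_i$ be its conditional variance. Gaussian integration by parts gives

$$\frac{d}{d\theta}P_\theta(\mathbf j)=\frac12\mathbb E\sum_{i,k}M_{ik}\frac{\partial^2}{\partial\zeta_i\partial\zeta_k}\prod_ls_{j_l}(b_l)=\frac12\mathbb E\Big[Z\prod_ls_{j_l}(b_l)\Big],$$

where

$$Z:=\sum_{i\ne k}M_{ik}D_iD_k+\sum_iM_{ii}(D_i^2-V_i).$$

Given $b$, the $D_i$ are independent and centered, with $V_i\le p$ and $D_i^2\le4p$. Hence $\mathbb E[Z^2\mid b]\le4p^2\sum_{i,k}M_{ik}^2=4p^2m$. It follows that $\sum_{\mathbf j}|dP_\theta(\mathbf j)/d\theta|\le p\sqrt m$.

The total variation distance between $P_0$ and $P_\rho$ is therefore at most $p\rho\sqrt m/2$. The two error probabilities of any test of $P_0$ against $P_\rho$ sum to at least one minus this distance. Subtracting the probability of violating the bound proves the theorem. □

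### A.6 Proof of Theorem 3

Constants may now depend on $A$. Keep the notation of Section A.3. Let $V_i:=\mathbb Ee_i^2$, $g_i:=y_i-\mathbb Ey_i-2t_ie_i$ and

$$\omega^2:=\sum_iM_{ii}^2\mathbb Eg_i^2+2\sum_{i\ne k}M_{ik}^2V_iV_k .$$

**Step 1** We show that $cm\le\omega^2\le Cm$. Fix a regular menu and any constant $\chi$, and let $F_j:=u'H_ju-2t_iu'a_j-\chi$. By Lemma 1, the values of $\sum_js_j(b)F_j$ at $b=t_iu$ and $b=(t_i+1)u$ differ by $1+o(1)$, uniformly. One of them is therefore at least $1/3$ in absolute value.

The upper bound in Eq. (2.1) then yields $\sum_j\mu_jF_j^2\ge c$. The lower bound yields

$$\mathbb E(y_i-2t_ix_i-\chi)^2\ge c\,\mathbb Ee^{-2\|b_i\|_1}\ge c.$$

Thus $\mathbb Eg_i^2\ge c$. The same argument with $F_j=u'a_j-\chi$ gives $V_i\ge c$. The claim follows from the fourth-moment bounds and $\sum_{i,k}M_{ik}^2=m$.

**Step 2** We remove the biases. The statistic $m\hat v$ and the three coefficients of the quadratic $\Omega(\cdot)$ are sums of $O(n^3)$ monomials with bounded coefficients. Each monomial has degree at most two in each consumer's $(x_i,y_i)$ and total degree at most four. By Eq. (2.3), replacing $(x_i,y_i)$ with $(x_i-\beta_i,y_i-\gamma_i)$ changes these sums by $O_P(n^{-1})$.

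For part (a) we may therefore assume $\beta=\gamma=0$. Let $T$ be the strictly lower triangular part of $M$. Eq. (A.2) becomes

$$m(\hat v-v)=\sum_kD_k,\qquad D_k:=M_{kk}g_k+2e_k(Te)_k.$$

The $D_k$ are martingale differences with total variance $\omega^2$.

**Step 3** We bound $T$ in the Schatten 4-norm $\|\cdot\|_{S_4}$ by the classical argument for triangular truncation. The matrices $N:=T+T'$ and $\tilde N:=\mathrm i(T-T')$ are Hermitian, and $N-\mathrm i\tilde N=2T$. The real part of the identity $\operatorname{tr}(2T)^4=0$ and Hölder's inequality give

$$\operatorname{tr}N^4+\operatorname{tr}\tilde N^4=4\operatorname{tr}(N^2\tilde N^2)+2\operatorname{tr}(N\tilde NN\tilde N)\le6\|N\|_{S_4}^2\|\tilde N\|_{S_4}^2 .$$

Hence $\|\tilde N\|_{S_4}\le\sqrt6\|N\|_{S_4}$. Since $N=M-\operatorname{diag}(M)$, we have $\|N\|_{S_4}\le2m^{1/4}$. Thus $\|T\|_{\mathrm{op}}\le\|T\|_{S_4}\le Cm^{1/4}$.

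**Step 4** We prove asymptotic normality. By independence, $\mathbb E(Te)_k^4\le CM_{kk}^2$, so $\sum_k\mathbb ED_k^4\le Cm=o(\omega^4)$. The sum of the conditional variances of the $D_k$ is

$$\sum_kM_{kk}^2\mathbb Eg_k^2+4\sum_kM_{kk}\mathbb E[g_ke_k](Te)_k+4\sum_kV_k(Te)_k^2 .$$

The linear term has variance at most $Cm\|T\|_{\mathrm{op}}^2\le Cm^{3/2}$. The quadratic term has variance at most $C\|T'\operatorname{diag}(V)T\|^2\le C\|T\|_{S_4}^4\le Cm$. The sum is therefore $\omega^2(1+o_P(1))$.

These are the Lyapunov and conditional variance conditions of the martingale central limit theorem (Hall and Heyde, 1980, Chapter 3). Hence $m(\hat v-v)/\omega\to_dN(0,1)$.

**Step 5** We show that $\mathbb E\Omega(v)=\omega^2$, suppressing the argument $v$. We have $\mathbb E\tilde V_i=V_i$, $\mathbb ER_i=M_{ii}t_i$ and $\mathbb ES_i=M_{ii}^2t_i^2$. The pair $(R_i,S_i)$ is independent of consumer $i$. The $i$th bracket in $\Omega$ thus has mean

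$$M_{ii}^2\left[\mathbb E(y_i-2t_ix_i)^2-(v-t_i^2)^2\right]=M_{ii}^2\mathbb Eg_i^2.$$

The last sum in $\Omega$ has mean $2\sum_{i\ne k}M_{ik}^2V_iV_k$.

**Step 6** We show that $\operatorname{Var}\Omega(v)\le Cm$. Let $\Delta_k$ denote the change when consumer $k$ is replaced by an independent copy. By the Efron–Stein inequality, it suffices to bound $\sum_k\mathbb E(\Delta_k\Omega)^2$.

Note that $\mathbb ER_i^4+\mathbb ES_i^2\le CM_{ii}^2$. The changes in the $k$th bracket and in the last sum of $\Omega$ therefore have second moments at most $CM_{kk}^2$.

For the other brackets, let $c_i:=4M_{ii}x_iy_i$ and $f_i:=4x_i^2-y_i+3v$. Their total change is $Z_k\Delta_kx_k+F_k\Delta_ky_k$, where

$$F_k:=\sum_{i\ne k}M_{ik}^2f_i,\qquad Z_k:=\sum_{i\ne k}M_{ik}\big(c_i-2f_i(R_i+M_{ik}x_k)\big).$$

Neither $F_k$ nor $Z_k$ depends on consumer $k$, and $\mathbb EF_k^2\le CM_{kk}^2$. Put $z_i:=c_i-2f_iR_i$, so that $\mathbb Ez_i^2\le CM_{ii}$. Then

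$$Z_k=(Mz)_k-M_{kk}z_k-2x_kF_k.$$

Since $\|Mz\|\le\|z\|$, we obtain $\sum_k\mathbb EZ_k^2\le Cm$. This proves the variance bound.

**Step 7** The same moment bounds show that the coefficients of $\Omega(\cdot)$ have expected absolute values at most $Cm$. Since $\hat v-v=O_P(m^{-1/2})$, Steps 5 and 6 give $\Omega(\hat v)=\omega^2+O_P(\sqrt m)$. With Steps 1 and 4, this proves part (a).

For part (b), the numerator is $h'e+h'\beta$, and $|h'\beta|=o(\|h\|)$. Lyapunov's theorem applies to $h'e$, because $c\le V_i\le C$ and $\sum_ih_i^4=o(\|h\|^4)$. Chebyshev's inequality, the bias bounds and $\hat v-v=o_P(1)$ give $\sum_ih_i^2(\tilde V_i(\hat v)-V_i)=o_P(\|h\|^2)$. □

### A.7 Proof of Theorem 4

Set all tastes except the first to zero. Given the chosen level, the chosen product is then independent of tastes. We may thus take $p=1$ and identify products with levels $q_1<\dots<q_r$.

**Part (a)** The argument uses the convexity method of Chamberlain (2010). Let $T:=\lceil1/\kappa\rceil$. Choose $w\in[1/2,1]^T$ so that the sums $\sum_lw_lq_{j_l}$ are distinct for distinct $\mathbf j\in\{1,\dots,r\}^T$. This excludes only finitely many hyperplanes.

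Divide the consumers into groups of size $T$. Give each group one demographic, equal to $w_l$ for its $l$th member and zero outside the group. If that demographic has coefficient $\pi$ and $v=0$, the group's choices have probabilities

$$F_{\mathbf j}(\pi)=\frac{\big(\prod_l\mu_{j_l}\big)\exp\big(\pi\sum_lw_lq_{j_l}\big)}{\prod_lW(w_l\pi)}.$$

The exponents are distinct, so these functions are linearly independent on $[-B,B]$.

Let $\mathcal C$ be the convex hull of $\{F(\pi):|\pi|\le B\}$. Let $P_v$ be the law of the group's choices when $\pi$ is uniform on $[-B,B]$ and the variance is $v$. I claim that $P_0$ is interior to $\mathcal C$ within the hyperplane of vectors summing to one.

Otherwise a supporting hyperplane would give a vector $a\ne0$ with $a'F(\pi)\ge0$ on $[-B,B]$ and $a'P_0=0$. Here constants are absorbed into $a$, because the entries of $F$ sum to one. Continuity would force $a'F\equiv0$, contradicting linear independence.

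Since $P_v\to P_0$ as $v\to0$, there is $v_0>0$ such that $P_v\in\mathcal C$ for all $v\le v_0$. So $P_v$ is also a mixture over $\pi\in[-B,B]$ of laws with zero variance. Draw the coefficients independently across groups. The two resulting laws of the whole sample are identical, which gives the inequality.

An incomplete last group is handled by taking marginals. The construction uses $\lceil n/T\rceil\le d$ columns. Append further independent columns with zero coefficients to reach rank $d$.

**Part (b)** Constants may depend on $\tau$. Let $G:=N(0,v)$ and take $n$ large, so that $v\le1$. Let $\bar r:=c\log n/\log\log n$ be the bound on the number of levels, with $c\le1$ chosen below.

**Step 1** We find a change in the taste distribution that moves its mean and leaves the choice probabilities unchanged. Fix a menu with $r\le\bar r$ levels. For any $a\in\mathbb R^r$, let

$$F(t):=W(t)\Big(t-\sum_ja_js_j(t)\Big)=\sum_j\mu_j(t-a_j)e^{q_jt}.$$

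Let $h:=\sqrt v/(2r)$, let $\mathsf S$ be the shift $\mathsf SF(t)=F(t+h)$, and define

$$\mathsf D:=(\mathsf S-e^{q_rh})\prod_{j<r}(\mathsf S-e^{q_jh})^2.$$

Whatever the value of $a$,

$$\mathsf DF(t)=\mu_rh\,e^{q_r(t+h)}\prod_{j<r}(e^{q_rh}-e^{q_jh})^2 .$$

The numbers $h$, $\mu_r$ and $q_r-q_j$ for $j<r$ are at least $(\log n)^{-C}$. Hence $\int_0^h|\mathsf DF|\ge(\log n)^{-Cr}$. On the other hand, expanding $\mathsf D$ in powers of $\mathsf S$ gives $\int_0^h|\mathsf DF|\le4^{2r}\int_0^{\sqrt v}|F|$. On $[0,\sqrt v]$, we have $W\le e$ and the density of $G$ is bounded below. Therefore

$$\inf_a\int\Big|t-\sum_ja_js_j(t)\Big|\,dG(t)\ge\eta:=(\log n)^{-C\bar r}.$$

By the Hahn–Banach theorem in $L^1(G)$, each consumer $i$ has a function $\psi_i$ with

$$|\psi_i|\le1,\qquad\int t\,\psi_i\,dG=\eta,\qquad\int s_j\psi_i\,dG=0\ \text{ for all }j\text{ in her menu}.$$

Summing over $j$ gives $\int\psi_i\,dG=0$. For $|\theta|\le1$, the measure $G_{i,\theta}:=(1+\theta\psi_i)G$ is thus a probability distribution. It has mean $\theta\eta$ and the same choice probabilities as $G$. Its density is at most twice that of $G$.

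**Step 2** We construct the demographics. Let $N:=\lceil C_1\eta^{-2}\log n\rceil$ for a large absolute constant $C_1$, and let $\Lambda:=\lceil3\log_2n\rceil+1$. For $c$ small and $n$ large, $N\Lambda\le n^\vartheta/2$.

Form $m:=\lfloor n/(N\Lambda)\rfloor\ge n^{1-\vartheta}$ disjoint blocks, each with $\Lambda$ layers of $N$ consumers. For $t\in\mathbb R^n$ and a given block, let $X_l$ be the sum of $t_i$ over layer $l$. Let the columns of $L$ be a basis of the space of vectors $t$ that satisfy

$$\sum_{l=1}^\Lambda2^{\Lambda-l}X_l=0\quad\text{in every block}. \tag{A.4}$$

Then $n-d=m$.

**Step 3** We draw tastes that nearly satisfy Eq. (A.4). In each block, start from $U_0=0$. At layer $l$, let $\theta_l$ be $-2U_{l-1}/(N\eta)$ truncated to $[-1,1]$. Draw that layer's tastes independently from the $G_{i,\theta_l}$, and set $U_l:=2U_{l-1}+X_l$. Draw the tastes of consumers outside the blocks independently from $G$.

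Given all earlier tastes and choices, the choices in a layer have the same law as under $G$. The whole sample of choices therefore has exactly the law of the model with $\Pi=0$ and variance $v$.

If $|U_{l-1}|\le N\eta/2$, no truncation occurs. Then $U_l=X_l-N\theta_l\eta$ is conditionally a sum of $N$ independent centered variables with uniformly bounded sub-Gaussian norms. So $|U_l|>N\eta/2$ has conditional probability at most $2e^{-c'N\eta^2}\le n^{-2}$, for an absolute constant $c'$. In addition, $\Pr(|t_i|>B/2)\le4e^{-B^2/(8v)}=4n^{-4}$.

Outside an event of probability $C/n$, we thus have $|t_i|\le B/2$ for every $i$ and $|U_\Lambda|\le n$ in every block.

**Step 4** The left-hand side of Eq. (A.4) equals $U_\Lambda$. In each block, subtract $2^{1-\Lambda}U_\Lambda$ from one taste in the first layer. On the exceptional event of Step 3, set $t=0$ instead. Outside that event, each adjustment is at most $n^{-2}$ in absolute value.

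The new vector satisfies Eq. (A.4) and $\max_i|t_i|\le B$, so it equals $L\Pi$ for an admissible $\Pi$. The choices it generates follow a mixture of models with zero variance.

Since $\sum_j|s_j'(t)|\le1$, these modifications change the law of the choices by at most $C/n+mn^{-2}$ in total variation. This proves part (b). □
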